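\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\LB}{\mathcal{L}}
\newcommand{\UB}{\mathcal{U}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Cost}{\mathit{Cost}}
\newcommand{\E}{\mathbb{E}}

\title{A Simple Approximation for Uniform Lower and Upper Bounded Facility Location violating only the Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A facility should have enough clients to be worth running, but not so many that it is overloaded. We consider metric facility location with a uniform lower bound and a uniform upper bound on the number of clients of an open facility. Grover, Gupta and Dabas gave a constant factor approximation that respects the lower bound and exceeds the upper bound by a factor of at most $5/2$, and they later reduced this factor to $2$. Both proofs rely on approximation algorithms for other facility location problems. We give a short direct proof of the result, with the factor $2$. An add/drop/swap local search on a suitable potential takes care of the lower bound, and one bipartite matching then takes care of the upper bound. The proof assumes only textbook facts about bipartite matchings.
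\end{abstract}

\section{Introduction}

In the facility location problem one opens some facilities and connects every client to one of them, paying for the openings and for the connections. Many applications also restrict the load of a facility from both sides: a store or a carrier needs a minimum volume to be viable, and it cannot handle more than its capacity. This gives the lower and upper bounded facility location problem (LBUBFL).

We study the uniform version. An instance has a set $\F$ of facilities with opening costs $f_i\ge 0$, a non-empty set $\Cl$ of clients, a metric $c$ on $\F\cup\Cl$ (co-located points are allowed), and integers $1\le\LB\le\UB$. The costs are rational, and we scale them to integers. A solution is a set $S\subseteq\F$ of open facilities with an assignment $\sigma:\Cl\to S$. Writing $f(S)=\sum_{i\in S}f_i$, its cost is
\[
\Cost(S,\sigma)=f(S)+\sum_{j\in\Cl}c(j,\sigma(j)).
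\]
The \emph{load} of $i\in S$ is $|\sigma^{-1}(i)|$, and a solution is \emph{feasible} if all loads lie in $[\LB,\UB]$. We assume throughout that a feasible solution exists, and we denote the least cost of one by $\OPT$.

\begin{definition}
A solution is an $(\alpha,\beta,\gamma)$-approximation if all its loads lie in $[\alpha\LB,\beta\UB]$ and it costs at most $\gamma\cdot\OPT$.
\end{definition}

The main theorem of Grover, Gupta and Dabas~\cite{GGD21} is that a $(1,5/2,O(1))$-approximation can be found in polynomial time. We prove it in the following stronger form.

\begin{theorem}\label{thm:main}
For metric LBUBFL with uniform lower and upper bounds, a deterministic polynomial time algorithm finds a $(1,2,635)$-approximation.
\end{theorem}

A $(1,2,O(1))$-approximation is already known~\cite{GGD22}, and we have not optimised the constant. Our contribution is the proof. It needs no preliminary solution that violates the lower bounds, no transformed instances and no facility trees. It calls no other approximation algorithm. We use only two outside facts: a minimum cost bipartite matching covering one side can be computed in polynomial time, and it costs no more than any fractional matching covering that side.

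\subsection{Related Work}

With upper bounds alone, the problem is capacitated facility location (CFL). Local search gives constant factor approximations, as shown by Korupolu et al.~\cite{KPR} and by Chudak and Williamson~\cite{CW} for uniform capacities. Bansal et al.~\cite{BGG} obtained the factor $5+\epsilon$ for general capacities.

With lower bounds alone, the problem is lower bounded facility location (LBFL). Karger and Minkoff~\cite{KM} and Guha et al.~\cite{GMM} gave bi-criteria algorithms, which violate the bounds. Svitkina~\cite{Svi} obtained the first true constant factor for a uniform bound. She computes a bi-criteria solution, moves the clients to its facilities, solves an auxiliary CFL instance, and repairs the outcome along trees of facilities. Ahmadian and Swamy~\cite{AS} refined this route to the factor $82.6$, and Li~\cite{Li19} extended it to non-uniform bounds. Ahmadian and Swamy also showed that add/drop/swap local search on the LBFL cost itself performs poorly. Our search makes the same moves but minimises a different function.

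With both bounds, Friggstad et al.~\cite{FRS} gave a constant factor approximation that violates both. Grover, Gupta and Dabas~\cite{GGD21} avoid violating the lower bound by rounding an LP to a tri-criteria solution and then following Svitkina's route while tracking the loads. The simplest earlier proof we know of is their later one~\cite{GGD22}; see also~\cite{DGBG}. It takes an approximate LBFL solution and an approximate CFL solution, forms stars on their facilities, removes the cycles of a dependency graph between the stars, and processes the stars in topological order. That framework is more general than Theorem~\ref{thm:main}, as one of the two bounds may be non-uniform. In the uniform case, our Sections~\ref{sec:search} and~\ref{sec:tests} replace its LBFL algorithm. The single matching of Section~\ref{sec:upper} replaces both its CFL algorithm and its combination procedure.

Several ingredients of our proof come from earlier work. Charging a facility for $\LB$ nearby clients goes back to~\cite{KM,GMM}; we require these client sets to be disjoint. Local search on a reweighted objective was used by Charikar and Guha~\cite{CG}. The map $\pi$ and the rerouting of clients along it are from the analysis of uncapacitated local search by Gupta and Tangwongsan~\cite{GT}. Lemma~\ref{lem:drop} reproves a form of the supermodularity of assignment costs, due to Shapley~\cite{Sha}. The paths and the heavy/light distinction in Lemma~\ref{lem:insert} adapt an argument of~\cite{KPR,CW}. There it serves to close a facility under upper bounds, and here it serves to open one under lower bounds. The matching in Section~\ref{sec:upper} is close to Li's reduction from hard to soft capacities~\cite[Theorem~1.2]{Li15} and to the cluster assignment of Carrasco Heine et al.~\cite{CDM}.

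\subsection{High Level Idea}

We price two tasks separately. For a set $S$ of facilities, $M(S)$ is the cost of finding $\LB$ clients for every facility, with no client used twice. The quantity $D(S)$ is the cost of finding a facility for every client, with no bounds at all. The proof has three steps.

\begin{enumerate}
\item We run local search on $f(S)+M(S)+11D(S)$. The resulting set $S$ gives a solution of cost at most $f(S)+M(S)+D(S)$ that respects the lower bounds.

\item We compare $S$ with an optimal solution through three families of moves. In a weighted sum over these moves, up to terms of order $\OPT$, the opening cost falls by $f(S)$, the term $D$ falls by $D(S)$, and the term $M$ changes by at most $10D(S)-M(S)$. The coefficient $11$ absorbs the loss of $10D(S)$. Hence $f(S)+M(S)+D(S)=O(\OPT)$.

\item We cut the clients of each facility into groups of exactly $\UB$ and a remainder of fewer than $\UB$. The remainders stay in place, and the groups are matched to distinct facilities. Every load is then below $2\UB$.
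\end{enumerate}

The main new point is the potential in Step 1, together with its analysis in Step 2.

\subsection{Organisation of the Paper}

Section~\ref{sec:search} describes the local search and Section~\ref{sec:tests} bounds its cost. Section~\ref{sec:upper} deals with the upper bounds and completes the proof of Theorem~\ref{thm:main}.

\section{Computing a Solution that respects the Lower Bounds}\label{sec:search}

In this section and the next we ignore the upper bounds and prove the following.

\begin{theorem}\label{thm:lower}
For every fixed $\epsilon\in(0,1)$, a solution with all loads at least $\LB$ and cost at most $\frac{316}{1-\epsilon}\OPT$ can be computed in polynomial time.
\end{theorem}

Give every facility $\LB$ \emph{slots}, placed at its location. A \emph{reservation} for $S\subseteq\F$ is a matching between slots and clients that covers all slots of $S$ and no other slots. Its cost is the total length of its edges. Call $S$ \emph{admissible} if it is non-empty and has a reservation, that is, if $1\le|S|\le|\Cl|/\LB$. For admissible $S$, let $M(S)$ be the least cost of a reservation, and put
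\[
D(S)=\sum_{j\in\Cl}\min_{i\in S}c(j,i),
\qquad
\Phi(S)=f(S)+M(S)+11\,D(S).
\]
A \emph{move} adds a facility to $S$, drops one, or swaps one for another, and it must result in an admissible set. With $m=|\F|$, the algorithm is as follows.

\begin{enumerate}
\item Let $S$ consist of any one facility.
\item While some move leads to a set $S'$ with $\Phi(S')<\bigl(1-\frac{\epsilon}{55m}\bigr)\Phi(S)$, replace $S$ by $S'$.
\item Open $S$ and take a cheapest reservation for it. Assign each matched client to the facility of its slot, and every other client to a nearest facility of $S$.
\end{enumerate}

An iteration solves $O(m^2)$ matching problems. The potential is a non-negative integer whose initial value $\Phi_0$ has polynomially many bits, so the number of iterations, $O(\frac m\epsilon\log(2+\Phi_0))$, is polynomial.

From now on, $S$ is the final set. All loads of the output are at least $\LB$, and its cost is at most
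\[
V=f(S)+M(S)+D(S).
\]
For a move from $S$, let $\Delta f$, $\Delta M$, $\Delta D$ and $\Delta\Phi$ be the changes (new value minus old) that it causes. Since $\Phi(S)\le 11V$, the stopping rule gives
\begin{equation}\label{eq:stop}
\Delta\Phi\ \ge\ -\frac{\epsilon V}{5m}\qquad\text{for every move.}
\end{equation}
This also holds for swapping a facility with itself, which we allow as a move in the analysis.

\section{Bounding the Cost of the Solution}\label{sec:tests}

Fix an optimal solution, and let $O$ be its set of open facilities. For a client $j$, let $o_j\in O$ be the facility serving it, and let $s_j$ be a nearest facility to it in $S$. Put
\[
a_j=c(j,s_j),\qquad b_j=c(j,o_j),\qquad B=\sum_{j\in\Cl} b_j .
\]
Thus $D(S)=\sum_j a_j$ and $\OPT=f(O)+B$.

For $o\in O$, let $\pi(o)$ be a nearest facility to $o$ in $S$, with $\pi(o)=o$ if $o\in S$. Since $s_j$ is a candidate for $\pi(o_j)$, the triangle inequality gives
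\begin{equation}\label{eq:pi}
c(o_j,\pi(o_j))\le a_j+b_j
\qquad\text{and}\qquad
c(j,\pi(o_j))\le a_j+2b_j .
\end{equation}
Split $S$ into $K=\pi(O)$ and $G=S\setminus K$. The \emph{partner} $\ell(s)$ of $s\in K$ is a facility of $\pi^{-1}(s)$ nearest to $s$, with $\ell(s)=s$ if $s\in O$. Let
\[
X=O\setminus\ell(K),\qquad D_X=\sum_{j:\,o_j\in X}a_j .
\]
By our tie-breaking, $X$ is disjoint from $S$, and $\ell(s)$ either equals $s$ or lies outside $S$.

Every facility of $O$ serves at least $\LB$ clients. So we can reserve for each $o\in X$ some $\LB$ of its own clients, and for each $s\in K$ some $\LB$ clients of $\ell(s)$. By \eqref{eq:pi}, this shows that
\begin{equation}\label{eq:KX}
M(K)\ \le\ M(K\cup X)\ \le\ D(S)+2B .
\end{equation}

We now test three families of moves, indexed by $G$, $K$ and $X$. Each move is applied separately to the same set $S$. In each lemma, $\sum$ denotes the sum over the moves of the family.

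\begin{lemma}\label{lem:drop}
The moves that drop $s$, one for each $s\in G$, satisfy
\[
\sum\Delta f=-f(G),\qquad
\sum\Delta M\le D(S)+2B-M(S),\qquad
\sum\Delta D\le 2B .
\]
\end{lemma}

\begin{proof}
The first statement is clear. When $s\in G$ is dropped, send each client $j$ with $s_j=s$ to $\pi(o_j)\in K$. By \eqref{eq:pi} it pays at most $2b_j$ more, which gives the third statement.

Let $\mu$ and $\nu$ be cheapest reservations for $S$ and $K$. Their symmetric difference consists of disjoint alternating paths and cycles. For such a component $P$, let $\delta(P)$ be the length of its $\nu$-edges minus the length of its $\mu$-edges. Switching $\mu$ along $P$ changes its cost by $\delta(P)$ and keeps the slots of $K$ covered. Moreover, $\sum_P\delta(P)=M(K)-M(S)$.

Each slot of $G$ is the start of a path. That path enters all further slots by $\nu$-edges, so it contains no other slot of $G$. Switching $\mu$ along the $\LB$ paths that start at $s$ therefore gives a reservation for $S\setminus\{s\}$. Hence $\sum\Delta M$ is at most the sum of $\delta(P)$ over the components that contain a slot of $G$. Switching along any other component gives a reservation for $S$, so such a component has $\delta(P)\ge0$. It follows that $\sum\Delta M\le M(K)-M(S)$, and \eqref{eq:KX} completes the proof.
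\end{proof}

\begin{lemma}\label{lem:swap}
The moves that swap $s$ for $\ell(s)$, one for each $s\in K$, satisfy
\[
\sum\Delta f=f(O\setminus X)-f(K),\qquad
\sum\Delta M\le D(S)+B,\qquad
\sum\Delta D\le 3B-D(S)+2D_X .
\]
\end{lemma}

\begin{proof}
The first statement is clear. Handing the reserved clients of $s$ to $\ell(s)$ shows that
\[
\Delta M\le\LB\,c(s,\ell(s))\le\sum_{j:\,o_j=\ell(s)}(a_j+b_j),
\]
by \eqref{eq:pi} and because $\ell(s)$ serves at least $\LB$ clients. Summing gives the second statement.

For the third, send each client with $o_j=\ell(s)$ to $\ell(s)$, which changes its cost by $b_j-a_j$. Over all the moves, these changes add up to at most $B-(D(S)-D_X)$. Now consider any other client $j$ with $s_j=s$.
\begin{itemize}
\item If $\pi(o_j)\ne s$, send $j$ to $\pi(o_j)$. It pays at most $2b_j$ more.
\item If $\pi(o_j)=s$, then $o_j\in X$. Send $j$ to $\ell(s)$. It pays at most $c(s,\ell(s))\le c(s,o_j)\le a_j+b_j$ more.
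\end{itemize}
A client has $s_j=s$ in at most one move, so these increases add up to at most $2B+D_X$.
\end{proof}

It remains to bring in the facilities of $X$, each of which needs $\LB$ clients of its own. We choose these moves at random. The randomness occurs only in the analysis.

\begin{lemma}\label{lem:insert}
There is a random family of moves, one for each $o\in X$, that satisfies
\[
\sum\Delta f\le f(X),\qquad
\E\sum\Delta M\le 2\bigl(M(S)+D(S)+2B\bigr),\qquad
\E\sum\Delta D\le 7B-D_X .
\]
\end{lemma}

\begin{proof}
Let $\mu$ and $\nu$ be cheapest reservations for $S$ and $K\cup X$. Call a client \emph{free} if $\mu$ does not cover it. In the symmetric difference of $\mu$ and $\nu$, a path starts at each slot of $X$. It enters clients by $\nu$-edges and slots by $\mu$-edges. Both matchings cover the slots of $K$, so the path ends at a free client or at a slot of $G$. These paths are vertex-disjoint.

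Consider the $\LB$ paths that start at $o\in X$. Suppose that $x_o$ of them, of total length $q_o$, end in $G$. The others, of total length $p_o$, end at a set $A_o$ of $\LB-x_o$ free clients. By the triangle inequality and \eqref{eq:KX},
\begin{equation}\label{eq:paths}
\sum_{j\in A_o}c(o,j)\le p_o
\qquad\text{and}\qquad
\sum_{o\in X}(p_o+q_o)\le M(S)+D(S)+2B .
\end{equation}

Each $o$ with $x_o>0$ picks one of its $x_o$ paths into $G$ uniformly at random. Let $t(o)\in G$ be the facility where this path ends, and let $r_o=x_o\,c(o,t(o))$. Put $r_o=0$ if $x_o=0$. By the triangle inequality, $\E\,r_o\le q_o$.

Call $o$ \emph{heavy} if $x_o>\LB/2$, and \emph{light} if $0<x_o\le\LB/2$. For each $s\in G$, list the light facilities $o$ with $t(o)=s$ in non-decreasing order of distance from $s$. We define the move for $o$, and obtain a reservation for its result from $\mu$, as follows.

\begin{enumerate}
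\item[(a)] If $x_o=0$, add $o$ and reserve $A_o$ for it. Then $\Delta M\le p_o$.

\item[(b)] If $o$ is heavy, or is first in its list, swap $t(o)$ for $o$. Reserve for $o$ the set $A_o$ and $x_o$ of the $\LB$ clients released by $t(o)$. Then $\Delta M\le p_o+r_o$.

\item[(c)] Otherwise $o$ is light and has an immediate predecessor $o'$ in its list. Add $o$, and reserve for it $A_o$ and $x_o$ clients of $A_{o'}$. This is possible because the two sets are disjoint and $|A_{o'}|\ge\LB/2\ge x_o$. Since $c(o,o')\le 2c(o,t(o))$, we get $\Delta M\le p_o+p_{o'}+2r_o$.
\end{enumerate}

In all cases $\Delta f\le f_o$. A facility is the immediate predecessor of at most one other, so $\E\sum\Delta M\le 2\sum_o(p_o+q_o)$. The second statement now follows from \eqref{eq:paths}.

Only facilities of $G$ are swapped out, and each $s\in G$ is swapped out at most $3$ times in expectation. Indeed, at most one light facility swaps it out. Further, at most $\LB$ paths end at $s$, and a path of a heavy facility is picked with probability less than $2/\LB$.

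In the move for $o$, send each client with $o_j=o$ to $o$, which changes its cost by $b_j-a_j$. These changes add up to at most $B-D_X$. Send any other client $j$ whose facility $s_j$ is swapped out to $\pi(o_j)\in K$, at an extra cost of at most $2b_j$. These increases add up to at most $3\cdot 2B$ in expectation, which gives the third statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Give the moves of Lemmas~\ref{lem:drop}, \ref{lem:swap} and~\ref{lem:insert} the weights $5$, $1$ and $2$, respectively. The expected weighted sums of the changes are at most
\begin{align*}
\text{for }f:&\quad -5f(G)+f(O\setminus X)-f(K)+2f(X)\ \le\ 2f(O)-f(S),\\
\text{for }M:&\quad (5+1+4)D(S)+(10+1+8)B+(-5+4)M(S)\ =\ 10D(S)+19B-M(S),\\
\text{for }D:&\quad (10+3+14)B-D(S)+(2-2)D_X\ =\ 27B-D(S).
\end{align*}
Since $\Phi=f+M+11D$, the expected weighted sum of $\Delta\Phi$ is at most
\[
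2f(O)+316B-V\ \le\ 316\,\OPT-V .
\]
The sets $G$, $K$ and $X$ are disjoint, so the total weight is at most $5m$. By \eqref{eq:stop}, the same sum is therefore at least $-\epsilon V$. Hence $(1-\epsilon)V\le316\,\OPT$.
\end{proof}

\section{Approximate Solution to LBUBFL from the Lower Bounded Solution}\label{sec:upper}

In this section we bring all loads below $2\UB$ while keeping them at least $\LB$.

\begin{lemma}\label{lem:upper}
From a solution $(S,\sigma)$ with all loads at least $\LB$, one can compute in polynomial time a solution with all loads in $[\LB,2\UB-1]$ and cost at most $2\,\Cost(S,\sigma)+\OPT$.
\end{lemma}

\begin{proof}
Split the clients of each $s\in S$ into \emph{groups} of exactly $\UB$ clients and a \emph{remainder} of fewer than $\UB$ clients. We call $s$ the \emph{home} $h(g)$ of each of its groups $g$. Compute a minimum cost matching of all the groups to distinct facilities of $\F$, where matching $g$ to $i$ costs
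\[
w(g,i)=f_i+\UB\,c(h(g),i).
\]
To see that a cheap matching exists, put $z_{gi}=|\{j\in g:o_j=i\}|/\UB$. Then $\sum_i z_{gi}=1$ for every group $g$. Also, $\sum_g z_{gi}$ is at most $1$ for $i\in O$, because the optimal solution respects the upper bounds, and it is $0$ for $i\notin O$. So $z$ is a fractional matching that covers the groups, and its cost is at most
\[
f(O)+\sum_{j\in\Cl}c(\sigma(j),o_j)\ \le\ \OPT+\Cost(S,\sigma).
\]
The integral matching therefore exists and costs no more than this.

Place every group at its matched facility. Then, while some $s\in S$ is the home of a group but holds no group, bring one of its groups back to $s$. A group at home never moves again, so this process ends after at most one step per group. No facility ever holds two groups. Finally, open $S$ and all facilities that hold a group. Assign each group to the facility holding it, and leave each remainder where it was.

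A facility that holds a group has at most one remainder in addition, so its load lies in $[\UB,2\UB-1]$. An open facility that holds no group belongs to $S$ and is the home of no group. It therefore keeps its original load, which lies in $[\LB,\UB-1]$.

Remainders and groups at home add nothing to $\Cost(S,\sigma)$. Any other group $g$ is still at its matched facility $i$, and by the triangle inequality it adds at most $w(g,i)$. So the total increase is at most the cost of the matching.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower} with $\epsilon=1/317$ gives a solution with loads at least $\LB$ and cost at most $317\,\OPT$. Lemma~\ref{lem:upper} turns it into one with loads in $[\LB,2\UB-1]$ and cost at most $635\,\OPT$.
\end{proof}

\section{Conclusion and Future Work}

One local search and one matching give a constant factor approximation for uniform metric LBUBFL that respects the lower bounds and violates the upper bounds by a factor of at most $2$. Taking $\UB=|\Cl|$ in Theorem~\ref{thm:lower} also gives a direct local search approximation for uniform LBFL, though with a larger constant than that of~\cite{AS}.

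Lemmas~\ref{lem:swap} and~\ref{lem:insert} use the uniformity of the lower bound, since a closed facility must release enough clients for the facility that replaces it. It would be interesting to find an equally direct argument for non-uniform lower bounds. Another question is whether a potential of this kind can enforce both bounds with no violation.

\end{document}
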